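\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\og}{\overline{\gamma}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Controlled RW with many target times]{Controlled random walk with many target times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random walk, stochastic control, zero set, entropy}
\subjclass[2020]{Primary: 60G50; Secondary: 93E20}

\begin{abstract}
A simple random walk $\{W_t\}$ on $\ZZ^d$, $d=1,2$, may pause, but must move at least once in any $m$ consecutive time units. Alexander showed that for $d=1$ and $m\gg(\log n)^{2+\delta}$, $\delta>0$, it can be at $0$ at one prescribed time $n$ with high probability. We determine how many times, and which, a single strategy can serve. For $d=1$, $0<\ep\le 1/2$ and $(C\ep^{-1}\log n)^2\le m\le\sqrt n$, the largest possible number of $t\le n$ with $P(W_t=0)\ge1-\ep$ is, up to constant factors,
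$\ep m\sqrt n\,\exp\big(-\Theta\big((\log n)^2/(\ep\sqrt m)\big)\big)$.
Also for $d=1$, the zero set up to time $n$ can be made to agree with a deterministic set, up to a vanishing fraction of its points, if and only if $m\gg(\log n)^4/(\log\log n)^2$. In both dimensions, for $m\ge4$ and every finite set of target times not contained in $[0,m)$, we find up to absolute constants the least worst-case probability of a miss that a randomized strategy can achieve.
\end{abstract}

\maketitle

\section{Introduction.}
We study the controlled random walk introduced by Alexander \cite{Al13}. Let $\xi_1,\xi_2,\dots$ be the increments of a symmetric simple random walk (SSRW) on $\ZZ^d$, with $d=1$ or $2$, and put
\[
  W_0=0,\qquad W_t-W_{t-1}=\Delta_t\xi_t .
\]
A \emph{strategy} specifies $\Delta_t\in\{0,1\}$ as a function of $(W_0,\dots,W_{t-1})$. A \emph{randomized} strategy may also use a random variable independent of $\{\xi_t\}$. The walker \emph{steps} at time $t$ if $\Delta_t=1$ and \emph{stands} otherwise. Given an integer $m$, a strategy is \emph{admissible} if any $m$ consecutive positive times include a step. All strategies below are admissible, and we assume throughout that $m\ge4$. Intervals are sets of integers, $c$ and $C$ are positive absolute constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

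Alexander proved that if $d=1$ and $m=m_n\gg(\log n)^{2+\delta}$ for some $\delta>0$, then one can achieve $P(W_n=0)\to1$. For $d=2$ and $m_n\gg n^\delta$ he kept $P(W_n=0)$ bounded away from $0$. His strategies are built around the one time $n$. We ask how far the conclusion can be strengthened. For which sets of times can a single strategy make $P(W_t=0)$ close to $1$ at each $t$ in the set, and how large can such a set be? A walker with such a strategy needs to know only that the deadline lies in the set.

There is an obvious ceiling. For $d=1$ the walker arrives at $0$ at most $C\sqrt n$ times on average by time $n$, and each stay lasts at most $m$, so
\begin{equation}\label{ceiling}
  \sum_{t=0}^nP(W_t=0)\le Cm\sqrt n .
\end{equation}
Simple sets of times fall far short of this when $m$ is a power of $\log n$. As we will see, with probability tending to $1$ one can serve only $o(m^2)$ consecutive times, and only $o(m)$ equally spaced times with spacing at least $m$. Suitable Cantor sets do much better.

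Call a finite set $A$ of nonnegative integers a \emph{schedule} if $0\in A$, and let
\[
  f(A)=\inf\ \max_{t\in A}P(W_t\ne0),
\]
the infimum being over randomized strategies. Our first theorem evaluates $f$ in one dimension. Define
\[
  w(s)=\frac1{\sqrt{m\,(m+\dist(s,A))}},\qquad
  U_A(t)=\sum_{0\le s<t}\frac{w(s)}{\sqrt{t-s}} .
\]
Roughly, $w$ is the least rate at which a walker who keeps the schedule can leave the origin, and $(t-s)^{-1/2}$ is the chance that a departure at time $s$ leads to an absence at time $t$.

\begin{theorem}\label{test}
Suppose $d=1$, and let $A$ be a schedule.
\begin{itemize}
\item[(i)] Some randomized strategy has $P(W_t\ne0)\le CU_A(t)$ for all $t\in A$.
\item[(ii)] If a randomized strategy has $P(W_a=0)\ge1/2$ for all $a\in A$, then $P(W_t\ne0)\ge cU_A(t)$ for all $t\in A$ with $t\ge m$.
\end{itemize}
In particular, if $\max A\ge m$ then $f(A)\asymp\min\big(1,\max_{t\in A}U_A(t)\big)$.
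\end{theorem}

Our main result solves the associated extremal problem. Let $N(n,m,\ep)$ be the maximum over randomized strategies of
\[
  \big|\{t\in[0,n]:P(W_t=0)\ge1-\ep\}\big| .
\]

\begin{theorem}\label{count}
Suppose $d=1$. There is an absolute constant $C_0$ such that if $0<\ep\le1/2$ and $(C_0\ep^{-1}\log n)^2\le m\le\sqrt n$, then
\[
  c\exp\left(-\frac{C(\log n)^2}{\ep\sqrt m}\right)
  \le\frac{N(n,m,\ep)}{\ep m\sqrt n}\le
  C\exp\left(-\frac{c(\log n)^2}{\ep\sqrt m}\right).
\]
The lower bound is achieved without randomization.
\end{theorem}

Thus if $m_n\gg(\log n)^2$, which is weaker than Alexander's hypothesis, his one time can be replaced by $n^{1/2-o(1)}$ times, with $P(W_t=0)\to1$ uniformly over them. (Reduce $m_n$ to at most $\sqrt n$ and let $\ep\to0$ slowly.) There is also a second threshold: for fixed $\ep$ and $m_n$ in the range of the theorem, $N$ has the order of the ceiling \eqref{ceiling} if and only if $\liminf m_n/(\log n)^4>0$.

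One can ask in addition that the walker seldom be at $0$ outside the schedule. For SSRW the zero set is random on every scale, and even its cardinality is not concentrated. We identify the length of pause needed to remove this randomness.

\begin{theorem}\label{zeros}
Suppose $d=1$ and $m=m_n$, and let $Z_n=\{t\in[0,n]:W_t=0\}$. One can choose for each $n$ a strategy and a nonempty deterministic set $A_n\subset[0,n]$ so that
\begin{equation}\label{determ}
  \frac{|Z_n\setminus A_n|+|A_n\setminus Z_n|}{|A_n|}\to0\quad\text{in probability}
\end{equation}
if and only if
\[
  m_n\gg\frac{(\log n)^4}{(\log\log n)^2}.
\]
This holds whether or not randomization is allowed.
\end{theorem}

In two dimensions Cantor sets give no such advantage. Only the lengths of the gaps in the schedule matter, and their arrangement does not.

\begin{theorem}\label{plane}
Suppose $d=2$, and let $A=\{0=t_0<t_1<\dots<t_k\}$ with $t_k\ge m$. Then
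\[
  f(A)\asymp\min\left(1,\ \frac1{\log m}\sum_{j=1}^k\log\Big(1+\frac{t_j-t_{j-1}}m\Big)\right).
\]
\end{theorem}

So in the plane $f(A)\to0$ forces $\max A\le m^{1+o(1)}$, and allows only $o(\log m)$ target times at mutual distance $m$ or more.

\begin{remark}
For $d=1$, $k\ge1$ and $g,n\ge m$, Theorem \ref{test} gives
\begin{gather*}
  f(\{0,g,\dots,kg\})\asymp\min\left(1,\frac{\sqrt k+\log(1+g/m)}{\sqrt m}\right),\\
  f([0,n])\asymp\min\left(1,\frac{\sqrt n}m\right).
\end{gather*}
The case $k=1$ is the setting of \cite{Al13}. Randomization cannot be dropped from the definition of $f$, because without it the first step occurs at a deterministic time in $[1,m]$. We use it only to make one initial time shift.
\end{remark}

\begin{remark}
The earlier results on this control problem that we know of concern one target time. Apart from \cite{Al13}, they keep the ratio of the largest to the smallest allowed variance fixed. McNamara \cite{Mc85} obtained power laws for controlled diffusions. Gurel-Gurevich, Peres and Zeitouni \cite{GPZ14} proved polynomial upper and lower bounds for walks with controlled laziness, and Armstrong and Zeitouni \cite{AZ16} identified the exponent for uniformly elliptic controlled martingales. For uncontrolled walks, Benjamini, Pemantle and Peres \cite{BPP95} characterized by a capacity the chance of a return at \emph{some} time in a given set, whereas we need a likely return at \emph{each} time.

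The basic move of our strategy, running to $0$ and then going slowly until the next checkpoint, comes from \cite{Al13} and also appears in \cite{GPZ14}. Lemma \ref{single} follows the principle, used in \cite{GPZ14}, that each time scale offers a fresh chance to fail. Our last-exit decompositions are of the classical kind found in \cite{DE51}. The main new ingredients are the entropy inequality of Lemma \ref{entropy} and the Cantor sets of Lemma \ref{cantor} which match it.
\end{remark}

\section{Proof of Theorem \ref{test}}
Let $\{S_i\}$ be SSRW started at $0$. For integer $r\ge1$ and real $q\ge1$ put
\[
  \gamma(r)=P(S_1\ne0,\dots,S_r\ne0),\qquad G(q)=\sum_{0\le i<q}P(S_i=0),
\]
and set $\gamma(r)=0$ for $r\le0$. We use the standard estimates (\cite[Chapter III]{Fe68}, \cite{DE51}), valid for $r,q\ge1$:
\begin{equation}\label{standard}
\begin{aligned}
  \gamma(r)&\asymp r^{-1/2}, & G(q)&\asymp\sqrt q && (d=1),\\
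  \gamma(r)&\asymp1/\log(1+r),\quad & G(q)&\asymp\log(1+q)\quad && (d=2).
\end{aligned}
\end{equation}
For a stopping time $\tau$, let $S^\tau_i$ be the position of the walker after the first $i$ steps taken after time $\tau$. Each decision to step is made before the increment is seen. Hence, conditionally on the history up to $\tau$, including any randomization, $S^\tau$ is a SSRW started at $W_\tau$.

Our first two lemmas hold in both dimensions. We begin with the strategy. Call integers $0=s_0<s_1<\cdots$ \emph{checkpoints} for $A$ if the lengths $\ell_k=s_{k+1}-s_k$ are all at least $m$ and
\begin{equation}\label{check}
  A\cap(s_k,s_{k+1}+m)=\emptyset\quad\text{whenever }\ell_k>m .
\end{equation}
Choose $u$ uniformly from $[0,m)$, put $\sigma_k=s_k+u$, and define the \emph{blocks} $Q_k=(\sigma_k,\sigma_{k+1}]$. By \eqref{check}, any block which meets $A$ has length $m$. The walker stands through time $\sigma_0$. In $Q_k$ it steps at every time up to and including the first $\tau_k\in Q_k$ with $W_{\tau_k}=0$, or throughout $Q_k$ if there is no such time. In particular it always steps at time $\sigma_k+1$. For the rest of the block:
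\begin{itemize}
\item if $Q_k$ meets $A$, it stands;
\item if $Q_k$ misses $A$, it steps whenever it is at $0$, and at other sites it steps $m$ time units after its previous step.
\end{itemize}
This strategy is admissible. Write $\og(r)=m^{-1}\sum_{v=0}^{m-1}\gamma(r-v)$.

\begin{lemma}\label{strategy}
Under this strategy, for all $t\in A$,
\begin{equation}\label{upper}
  P(W_t\ne0)\le\og(t)+\sum_{k:\,s_{k+1}<t}G(4\ell_k/m)\,\og(t-s_{k+1}).
\end{equation}
Given $u$, if $Q_k$ misses $A$ then the expected number of $t\in Q_k$ with $W_t=0$ is at most $G(4\ell_k/m)$.
\end{lemma}

\begin{proof}
Condition on $u$. During $(\tau_k,\sigma_{k+1}]$ there are at most $\ell_k/m$ steps from nonzero sites. Two successive steps cannot both start at $0$, so the total number of steps in this interval is at most $2\ell_k/m+1<4\ell_k/m$. The second assertion follows, since the walker never stands at $0$ in a block which misses $A$.

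Suppose $t\in A$ and $W_t\ne0$. Then $t$ lies in some block $Q_j$, and $W$ has no zero in $(\sigma_j,t]$. If no earlier block contains a zero, the walker has stepped at all times in $(\sigma_0,t]$ without returning to $0$. This has probability at most $\gamma(t-\sigma_0)$. Otherwise let $Q_k$ be the last earlier block containing a zero. The walker has stepped at all times in $(\sigma_{k+1},t]$ without hitting $0$. So $S^{\tau_k}$ has a zero at an index less than $4\ell_k/m$ which is followed by at least $t-\sigma_{k+1}\ge1$ nonzero values. This has probability at most $G(4\ell_k/m)\gamma(t-\sigma_{k+1})$. Summing over $k$ and averaging over $u$ gives \eqref{upper}.
\end{proof}

For the opposite direction, fix $t\in A$ with $t\ge m$ and thin out the schedule: let
\begin{equation}\label{greedy}
  a_0=0,\qquad a_{j+1}=\min\{a\in A:a\ge a_j+m\},\qquad g_j=a_{j+1}-a_j,
\end{equation}
stopping at the last term $a_h$ which is at most $t$. Then $h\ge1$ and $t<a_h+m$.

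\begin{lemma}\label{lastexit}
If a randomized strategy has $P(W_a=0)\ge1/2$ for all $a\in A$, then
\[
  P(W_t\ne0)\ge\frac12\sum_{j<h}G(\lfloor g_j/m\rfloor)\,\gamma(t-a_j).
\]
\end{lemma}

\begin{proof}
Let $\lambda_s=P(W_s=0,\Delta_{s+1}=1)$. The event here is determined at time $s$. If it occurs, with $s<t$, and $S^s_1,\dots,S^s_{t-s}$ are all nonzero, then $s$ is the last zero of $W$ in $[0,t]$. Therefore
\[
  P(W_t\ne0)\ge\sum_{s<t}\lambda_s\gamma(t-s).
\]
At least $\lfloor g_j/m\rfloor$ steps occur during $(a_j,a_{j+1}]$. On the event $W_{a_j}=0$, the conditional expected number of those which start at $0$ is thus at least $G(\lfloor g_j/m\rfloor)$. So the sum of $\lambda_s$ over $s\in[a_j,a_{j+1})$ is at least $G(\lfloor g_j/m\rfloor)/2$. For these $s$ we have $\gamma(t-s)\ge\gamma(t-a_j)$.
\end{proof}

From now until Section \ref{secplane} we take $d=1$. Lemma \ref{lastexit} does not account for the cost of the final approach to $t$, which we bound separately.

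\begin{lemma}\label{single}
For any randomized strategy, if $t\ge m$ and $P(W_t=0)\ge1/2$, then
\[
  P(W_t\ne0)\ge\frac{c\log(2+t/m)}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $R=\min\{i\ge0:S^t_i=0\}$, so that $W_t\ne0$ exactly when $R>0$. Let $q=4^j$ with $j\ge0$ and $r=mq\le t$. The intervals $(r,3r)$ are disjoint for different $j$, so it is enough to show $P(r<R<3r)\ge c/\sqrt m$.

By Kolmogorov's inequality,
\[
  P\big(|W_{t-r}|>2\sqrt r,\ W_t=0\big)\le P\Big(\max_{i\le r}|S_i|>2\sqrt r\Big)\le\frac14,
\]
so $P(|W_{t-r}|\le2\sqrt r)\ge1/4$. Condition on a history up to time $t-r$ in this event, and by symmetry suppose $W_{t-r}\ge0$. Since $P(\sqrt q/2\le S_q\le\sqrt q)\ge c$ for $q$ a power of $4$, with probability at least $c$ the point $y=S^{t-r}_q$ satisfies $\sqrt q/2\le y\le3\sqrt r$. A SSRW from $y$ first hits $0$ at step $i$ with probability $(y/i)P(S_i=y)$; see \cite[III.7]{Fe68}. For $i\in(2r-q,3r-q]$ we have $y<i$, and if $i\equiv y\pmod2$ the local limit theorem gives $P(S_i=y)\ge c/\sqrt r$. Summing over these $i$, we find that with probability at least $c\sqrt{q/r}=c/\sqrt m$, the first zero of $S^{t-r}$ from index $q$ onward has its index in $(2r,3r]$. The number of steps during $(t-r,t]$ lies in $[q,r]$ for every strategy, so on this event $r<R<3r$.
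\end{proof}

We now prove (i). For an interval $I$ write $w(I)=\sum_{s\in I}w(s)$. Define the $s_k$ recursively by
\begin{equation}\label{whitney}
  \ell_k=\max\big(m,\lfloor\dist(s_k,A)/2\rfloor\big).
\end{equation}
If $\ell_k>m$ then $\dist(s_k,A)\ge2\ell_k>\ell_k+m$, so \eqref{check} holds. For $s\in[s_k,s_{k+1})$ we have $m+\dist(s,A)\le4\ell_k$, whence
\begin{equation}\label{Gw}
  G(4\ell_k/m)\le C\sqrt{\ell_k/m}\le Cw([s_k,s_{k+1})).
\end{equation}
By \eqref{standard}, $\og(r)\le C(r+m)^{-1/2}$ for $r\ge1$. If $t\in A$ and $t>s_{k+1}$, then $\ell_k\le m+(t-s_k)/2$, so $t-s_{k+1}+m\ge(t-s_k)/2$. The $k$th summand in \eqref{upper} is therefore at most
\[
  C\sum_{s_k\le s<s_{k+1}}\frac{w(s)}{\sqrt{t-s}}.
\]
Since $0\in A$, we have $w(s)\ge1/(2m)$ on $[0,m)$, so also $\og(t)\le CU_A(t)$. This proves (i).

For (ii), by Lemmas \ref{lastexit} and \ref{single} it suffices to show
\begin{equation}\label{compare}
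  U_A(t)\le C\sum_{j<h}\sqrt{\frac{g_j}{m(t-a_j)}}+\frac{C\log(2+t/m)}{\sqrt m}.
\end{equation}
We always have $w\le1/m$. If an interval $I$ misses $A$, then bounding $\dist(s,A)$ below by the distance to the complement of $I$ gives
\begin{equation}\label{empty}
  w(I)\le2\sum_{i=1}^{|I|}(mi)^{-1/2}\le4\sqrt{|I|/m}.
\end{equation}
Splitting at $a_j+m$, we see that $w(I)\le5\sqrt{|I|/m}$ for every interval $I\subset[a_j,a_{j+1})$.

The terms of $U_A(t)$ with $t-s\le m$ total at most $2/\sqrt m$. Every other $s$ lies in $[a_j,a_{j+1})$ for some $j<h$. Those with $t-a_j\le2(t-s)$ are accounted for by the sum in \eqref{compare}. Group the remaining $s$ according to the value $r=m2^i<t$, $i\ge0$, for which $r<t-s\le2r$. For such $s$ we have $a_j<t-2r\le s<a_{j+1}$, so $r$ determines $j$. The group thus lies in a subinterval of $[a_j,a_{j+1})$ of length at most $r$, and contributes at most $5/\sqrt m$. There are at most $1+\log_2(t/m)$ groups, so \eqref{compare} and (ii) follow.

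Finally, for $t\in A$ we have $U_A(t)\le2/\sqrt m$ if $t<m$ and $U_A(t)\ge c/\sqrt m$ if $t\ge m$. So when $\max A\ge m$, the times $t<m$ do not affect the order of $\max_AU_A$, and the formula for $f(A)$ follows from (i) and (ii).

\section{Proof of Theorem \ref{count}}
We transfer the problem to a binary tree. A \emph{dyadic interval of level} $k\ge0$ is an interval $[jm2^k,(j+1)m2^k)$ with $j\ge0$. Given a schedule $A$, call a dyadic interval \emph{occupied} if it meets $A$, and call an occupied interval of level $0$ a \emph{leaf}. For dyadic $I$, let $\mu(I)$ be the number of leaves in $I$, and put
\[
  \rho(I)=\sqrt{|I|/m},\qquad M(I)=\sum_{J\subseteq I,\ J\text{ occupied}}\rho(J).
\]
We claim that
\begin{equation}\label{wM}
  \tfrac15M(I)\le w(I)\le4M(I)\quad\text{for occupied }I.
\end{equation}
Indeed, $M(I)$ is the sum over $s\in I$ of $\sum_J(m|J|)^{-1/2}$, taken over occupied $J\subseteq I$ containing $s$. Each such $J$ has $|J|\ge(m+\dist(s,A))/2$, so this geometric sum is at most $5w(s)$. In the other direction, $I$ is partitioned into its leaves and the unoccupied halves of occupied intervals $J\subseteq I$. A leaf has $w$-mass at most $1$. Each other occupied $J$ has at most one unoccupied half, of $w$-mass at most $4\rho(J)$ by \eqref{empty}. This proves \eqref{wM}.

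One may think of $M$ as the number of visits to $0$ which the schedule forces, and of $\mu$ as the number which serve a target time. The next lemma says that a large schedule with small $U_A$ wastes most of its visits.

\begin{lemma}\label{entropy}
Let $A$ be a schedule contained in a dyadic interval $I_*$, and write $\mu=\mu(I_*)$ and $M=M(I_*)$. Then
\[
  (\log\mu)^2\le C\sqrt m\,\Big(\max_{t\in A}U_A(t)\Big)\log\frac M\mu .
\]
\end{lemma}

\begin{proof}
Sums over $I$ in this proof run over occupied $I\subseteq I_*$ of level at least $1$. Let $I^-$ and $I^+$ be the left and right halves of $I$, and set
\[
  \pi_I=\frac{\mu(I)}\mu,\qquad p_I=\frac{\mu(I^-)}{\mu(I)},\qquad q_I=\frac{M(I^-)}{M(I)-\rho(I)}.
\]
Note that $M(I)-\rho(I)=M(I^-)+M(I^+)$. Select one point of $A$ in each leaf, and let $T$ be uniform among the selected points. Then $P(T\in I)=\pi_I$ and $P(T\in I^-\mid T\in I)=p_I$. With $H(p)=-p\log p-(1-p)\log(1-p)$, the chain rule for entropy gives
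\begin{equation}\label{chain}
  \sum_I\pi_IH(p_I)=\log\mu .
\end{equation}
Here and below a term with coefficient $0$ is omitted.

The function $F(I)=\log(M(I)/\mu(I))$ vanishes on leaves. Put
\begin{align*}
  \alpha_I&=F(I)-p_IF(I^-)-(1-p_I)F(I^+)\\
  &=\log\frac{M(I)}{M(I)-\rho(I)}+p_I\log\frac{p_I}{q_I}+(1-p_I)\log\frac{1-p_I}{1-q_I}.
\end{align*}
The first expression telescopes to give
\begin{equation}\label{alphasum}
  \sum_I\pi_I\alpha_I=\log(M/\mu).
\end{equation}
Relative entropy dominates squared Hellinger distance, so the second gives
\begin{equation}\label{alphalow}
  \alpha_I\ge\frac{\rho(I)}{M(I)}+\big(\sqrt{p_I}-\sqrt{q_I}\big)^2 .
\end{equation}

Next put $\beta_I=(1-p_I)M(I^-)/\rho(I)$. The intervals $I^-$ for which $T\in I^+$ are disjoint and lie to the left of $T$, and their points $s$ satisfy $T-s\le|I|=m\rho(I)^2$. So by \eqref{wM},
\[
  U_A(T)\ge\frac1{5\sqrt m}\sum_{I:\,T\in I^+}\frac{M(I^-)}{\rho(I)}.
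\]
Taking expectations,
\begin{equation}\label{betasum}
  \sum_I\pi_I\beta_I\le5\sqrt m\,\max_{t\in A}U_A(t).
\end{equation}

We now show that $\alpha_I\beta_I\ge cp_I(1-p_I)$. We may assume $0<p_I<1$, so $I^-$ is occupied and $M(I^-)\ge\rho(I)/\sqrt2$. If $q_I<p_I/2$, then $\alpha_I\ge(1-2^{-1/2})^2p_I$ by \eqref{alphalow}, while $\beta_I\ge(1-p_I)/\sqrt2$. If $q_I\ge p_I/2$, then
\[
  M(I)=\rho(I)+\frac{M(I^-)}{q_I}\le\frac{4M(I^-)}{p_I},
\]
and \eqref{alphalow} gives $\alpha_I\beta_I\ge(1-p_I)M(I^-)/M(I)\ge p_I(1-p_I)/4$.

Since $H(p)\le C\sqrt{p(1-p)}$, we conclude that $H(p_I)\le C\sqrt{\alpha_I\beta_I}$. The lemma follows from \eqref{chain}, \eqref{alphasum}, \eqref{betasum} and the Cauchy--Schwarz inequality.
\end{proof}

To prove the upper bound in Theorem \ref{count}, take $C_0\ge1$, so that $\ep\sqrt m\ge\log n\ge1$. Fix a randomized strategy and let
\[
  A=\{t\in[0,n]:P(W_t=0)\ge1-\ep\}.
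\]
Then $U_A\le C\ep$ on $A$. This follows from Theorem \ref{test}(ii) for $t\ge m$, and from $U_A(t)\le2/\sqrt m$ for $t<m$. Let $I_*$ be the smallest dyadic interval containing $[0,n]$, so $|I_*|\le2n$. Splitting $I_*$ at $\max A$ and using \eqref{wM} and \eqref{empty},
\[
  M\le5w(I_*)\le5\left(\sqrt n\,U_A(\max A)+\frac1m+4\sqrt{\frac{2n}m}\right)\le C\ep\sqrt n .
\]
If $\mu\ge n^{1/8}$, Lemma \ref{entropy} yields
\[
  \mu\le C\ep\sqrt n\exp\left(-\frac{c(\log n)^2}{\ep\sqrt m}\right).
\]
If $\mu<n^{1/8}$ the same bound holds with $C=1$ and $c=1/8$, because $\ep\ge m^{-1/2}\ge n^{-1/4}$ and $\ep\sqrt m\ge\log n$. Since $|A|\le m\mu$, the upper bound follows.

For the lower bound we build a Cantor set in which $M(I)/\rho(I)$ has the same order at most levels. This spreads the risk of a miss evenly over the scales.

\begin{lemma}\label{cantor}
Suppose $m\le\sqrt n$, let $L=\lfloor\log_2(n/m)\rfloor$, and let $L\le B\le\sqrt m$. There is a schedule $A$ with $[0,m)\subset A\subset[0,n]$ such that
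\begin{itemize}
\item[(a)] $U_A(t)\le CB/\sqrt m$ for all $t\in A$;
\item[(b)] $|A|\ge cB\sqrt{mn}\,e^{-CL^2/B}$;
\item[(c)] $w([0,2n))\le Ce^{CL^2/B}|A|/m$;
\item[(d)] if $0\le k\le L$ and $3^k\le B/L$, then $A$ is a union of dyadic intervals of level $k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le k\le L$ let
\[
  y_k=\frac BL+B\,2^{-(L-k)/2}.
\]
Then $1\le y_{k-1}\le y_k\le\sqrt2\,y_{k-1}$ for $k\ge1$, and $\sum_ky_k\le6B$. Start from $x_0=1$, and for $1\le k\le L$ define
\[
  b_k=\begin{cases}2&\text{if }x_{k-1}\le y_k,\\1&\text{otherwise,}\end{cases}
  \qquad x_k=\frac{b_kx_{k-1}}{\sqrt2}+1 .
\]
Let $A$ consist of the integers
\[
  v+m\sum_{k=1}^Le_k2^{k-1},\qquad 0\le v<m,\quad e_k\in\{0,b_k-1\}.
\]
Then $A\subset I_*=[0,m2^L)$, and each occupied interval of level $k\in[1,L]$ has $b_k$ occupied halves. By induction, $M(I)=2^{k/2}x_k$ for each occupied $I$ of level $k\le L$. Also $|A|=m\,b_1\cdots b_L$. Since $x_k\le3^k$ for all $k$, we have $b_1=\dots=b_k=2$ when $3^k\le B/L$, which is (d).

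We claim that
\begin{equation}\label{xk}
  \min\big(2^{k/2},y_k/\sqrt2\big)\le x_k\le4y_k .
\end{equation}
This holds for $k=0$; suppose it holds for $k-1$. If $b_k=1$, then $y_k/\sqrt2\le x_k\le2\sqrt2\,y_{k-1}+1\le4y_k$. If $b_k=2$, then $x_k\le\sqrt2\,y_k+1\le4y_k$, and
\[
  x_k\ge\sqrt2\,x_{k-1}\ge\min(2^{k/2},y_{k-1})\ge\min(2^{k/2},y_k/\sqrt2).
\]

By \eqref{wM} and \eqref{empty}, every dyadic interval of level $k\le L$, occupied or not, has $w$-mass at most $4\cdot2^{k/2}x_k$. For $t\in A$ and $1\le k\le L$, the $s\ge0$ with $m2^{k-1}<t-s\le m2^k$ are covered by two such intervals, so they contribute at most $Cx_k/\sqrt m$ to $U_A(t)$. The $s$ with $t-s\le m$ contribute at most $2/\sqrt m$. Since $\sum_kx_k\le24B$, we obtain (a).

For $k\ge1$ we have $x_k\ge1+2^{-1/2}$, so $1-1/x_k\ge e^{-2/x_k}$. By \eqref{xk}, $\sum_{k=1}^L1/x_k\le3+\sqrt2\,L^2/B$. Multiplying the identities $b_k=\sqrt2\,(x_k/x_{k-1})(1-1/x_k)$ therefore gives
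\begin{equation}\label{product}
  \frac{|A|}m=M(I_*)\prod_{k=1}^L\Big(1-\frac1{x_k}\Big)\ge cM(I_*)\,e^{-CL^2/B}.
\end{equation}
Now $2^{L/2}\ge\sqrt{n/(2m)}\ge\sqrt{m/2}\ge B/\sqrt2$ and $y_L\ge B$, so $x_L\ge B/\sqrt2$ by \eqref{xk}. Thus $M(I_*)\ge\frac12B\sqrt{n/m}$, and \eqref{product} gives (b). Finally, by \eqref{wM} and \eqref{empty},
\[
  w([0,2n))\le4M(I_*)+4\sqrt{2n/m}\le CM(I_*),
\]
and \eqref{product} gives (c).
\end{proof}

Apply Lemma \ref{cantor} with $B=c_1\ep\sqrt m$, where $c_1\le1$ is an absolute constant. The condition $B\ge L$ holds once $C_0\ge2/c_1$. For $c_1$ small enough, (a) and Theorem \ref{test}(i) give $P(W_t\ne0)\le\ep/2$ for all $t\in A$. Hence for some value of the shift $u$, the average over $t\in A$ of $P(W_t\ne0\mid u)$ is at most $\ep/2$. Fixing that value, we get a strategy without randomization for which $P(W_t=0)\ge1-\ep$ at half or more of the times in $A$. By (b), this proves the lower bound in Theorem \ref{count}.

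\section{Proof of Theorem \ref{zeros}}
Write $m_n^*=(\log n)^4/(\log\log n)^2$. We use twice the fact that an admissible strategy remains admissible when $m$ is increased.

Suppose first that $m=m_n\gg m_n^*$. We may assume $m\le\sqrt n$. For large $n$ we have $\log m\ge\log\log n$, so $\sqrt m\,\log m\gg(\log n)^2$, and we can choose $B=B_n$ with
\[
  \frac{(\log n)^2}{\log m}\ll B\ll\sqrt m .
\]
With $L$ as in Lemma \ref{cantor}, we then have $L\to\infty$, $B/L\to\infty$ and $L^2/B=o(\log m)$. Let $A=A_n$ be the schedule of that lemma, and use the strategy of Lemma \ref{strategy} with the checkpoints \eqref{whitney}. By (a) and the proof of Theorem \ref{test}(i),
\[
  E|A\setminus Z_n|\le\frac{CB}{\sqrt m}\,|A|=o(|A|).
\]

Since $[0,\sigma_0]\subset A$, every point of $Z_n\setminus A$ lies in a block. The points of a block which meets $A$ are within distance $m$ of $A$. By (d), $A$ is a disjoint union of intervals of length $m2^{k_n}$ with $k_n\to\infty$, so these blocks contain at most $2^{1-k_n}|A|=o(|A|)$ points outside $A$. It remains to consider the blocks $Q_k$ which miss $A$ and have $s_k<n$. For them $\ell_k\le\max(m,s_k/2)\le n$, so $s_{k+1}<2n$. By Lemma \ref{strategy}, \eqref{Gw} and (c), the expected number of zeros they contain is at most
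\[
  \sum_{k:\,s_k<n}G(4\ell_k/m)\le Cw([0,2n))\le m^{-1+o(1)}|A|=o(|A|).
\]
Thus the ratio in \eqref{determ} has expectation tending to $0$. Fixing the best value of $u$ for each $n$ removes the randomization.

Conversely, suppose \eqref{determ} holds for some randomized strategies, and that $m_n\le Km_n^*$ along a subsequence, for some finite $K$. We work along this subsequence, and may assume $m=\lceil Km_n^*\rceil$. Fix $\ep\in(0,1/2]$. The hypotheses of Theorem \ref{count} hold for large $n$. By bounded convergence $E|A_n\setminus Z_n|=o(|A_n|)$, so for large $n$ at least half of the $t\in A_n$ have $P(W_t\ne0)\le\ep$. That is,
\[
  |A_n|\le2N(n,m,\ep).
\]
On the other hand the walker takes at least $q=\lfloor n/m\rfloor$ steps by time $n$, so $|Z_n|$ is at least the number of zeros of the SSRW $S^0$ up to index $q$. That number, divided by $\sqrt q$, converges in law to the absolute value of a standard normal variable \cite[Chapter III]{Fe68}. Since $|Z_n|/|A_n|\to1$ in probability, $|A_n|\ge c\sqrt{n/m}$ for large $n$. The upper bound of Theorem \ref{count} now gives
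\[
  \exp\left(\frac{c(\log n)^2}{\ep\sqrt m}\right)\le Cm^{3/2}.
\]
Taking logarithms, dividing by $\log\log n$ and letting $n\to\infty$, we obtain $c/(\ep\sqrt K)\le6$. This is false for small $\ep$, and Theorem \ref{zeros} is proved.

\section{Proof of Theorem \ref{plane}}\label{secplane}
Now $d=2$. Define $a_j$, $g_j$ and $h$ by \eqref{greedy} with $t=\max A$, and put
\[
  V=\sum_{j=1}^k\log\Big(1+\frac{t_j-t_{j-1}}m\Big),\qquad V'=\sum_{j<h}\log\Big(1+\frac{g_j}m\Big).
\]
Subadditivity of $x\mapsto\log(1+x)$ gives $V'\le V$ and $\log(1+t/m)\le V$. For each $j\le h$, the gaps between points of $A\cap[a_j,a_j+m)$ contribute at most $1$ to $V$. Each other gap of $A$ ends at some $a_{j+1}$ and has length at most $g_j$. Hence $V\le V'+h+1$. Since $V'\ge h\log2$ and $h\ge1$,
\begin{equation}\label{VV}
  V\asymp V',\qquad h+1\le CV .
\end{equation}

For the lower bound it suffices to consider strategies with $P(W_a=0)\ge1/2$ for all $a\in A$. For these, Lemma \ref{lastexit}, \eqref{standard} and \eqref{VV} give
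\[
  P(W_t\ne0)\ge\frac{cV'}{\log(1+t)}\ge\frac{cV}{\log m+V}\ge c\min\Big(1,\frac V{\log m}\Big).
\]

For the upper bound, let the $s_i$ be the nonnegative multiples of $m$ which either lie within distance $2m$ of $A$ or exceed $t$. If $\ell_i>m$, each point of $(s_i,s_{i+1}+m)$ is within $2m$ of a multiple of $m$ lying strictly between $s_i$ and $s_{i+1}$, so it is not in $A$. Thus \eqref{check} holds. The checkpoints below $t$ lie in the intervals $[a_j-2m,a_j+3m)$, $j\le h$, so there are at most $5(h+1)$ of them. Each interval $(s_i,s_{i+1})$ with $\ell_i>m$ lies in a gap of $A$. A gap contains at most one such interval, since the multiples of $m$ omitted from it are consecutive. By \eqref{standard} and \eqref{VV},
\[
  1+\sum_{i:\,s_{i+1}<t}G(4\ell_i/m)\le C(V+h+1)\le CV .
\]
Moreover $\og(r)\le m^{-1}\sum_{v=1}^m\gamma(v)\le C/\log m$ for every $r$. Lemma \ref{strategy} therefore gives $P(W_a\ne0)\le CV/\log m$ for all $a\in A$, which completes the proof.

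\end{document}
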